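# Sharp Identified Sets for Data-Driven and Cycle-Agnostic Causal Effect Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

When the causal graph is unknown, two conditional independence rules, R1 and R2, can certify an adjustment set or the absence of an effect. Garcez Vicente, van Seeventer and Salehkaleybar proved that, with pre-treatment covariates, the rules are sound in models with cycles and latent variables. They also proved that when both rules fail, the conditional independence relations do not identify the effect. We determine exactly what the *whole observed distribution* identifies. For every distribution on which both rules fail, the compatible interventional distributions fill the entire no-assumption region of Manski and Robins. Thus no feature of the data yields even a narrower bound. This is the one-treatment case of a closed formula for the sharp identified set of any number of parallel treatments. The formula also covers linear feedback models, for which we show that R2 is incomplete and repair it. Finally, the pre-treatment assumption cannot be dropped. With one additional child of the treatment, the distribution can identify an effect that its independences do not, and deciding whether it does is coNP-hard with five observed variables.

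## 1 Introduction

Many questions in medicine and economics concern a treatment that cannot be randomized. Adjusting for covariates can replace randomization, provided one knows which covariates remove the confounding. The causal graph would tell us this, but it is seldom known, and it may contain latent variables and feedback loops.

Entner, Hoyer and Spirtes [1] gave two rules that select covariates using conditional independence (CI) tests alone. Li et al. [2] restricted the tests to Markov blankets. Garcez Vicente, van Seeventer and Salehkaleybar [3, Theorem 6.2] extended the guarantees to cyclic models: the rules are sound, and if neither applies, the effect is not identifiable from the CI relations.

This form of completeness leaves two questions open. First, latent variable models also impose equality and inequality constraints that are not independences [4, 5]. Can these identify the effect when the rules fail? Second, can the data at least narrow the bounds of Manski [6] and Robins [7], which need no assumption about the graph?

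As an example, consider a cancer registry with hundreds of baseline measurements, a therapy and an outcome. Suppose that neither rule applies. An analyst could still try to list every faithful model that reproduces the observed distribution, and report the range of their effects. We prove that this always returns the bounds given by the therapy–outcome table alone. If the registry also records a side effect of the therapy, the same exercise can return a single point.

Our contributions are as follows.

(i) We replace the completeness statement of [3] by an exact description of the identified set at every observed distribution. When both rules fail, it is the whole Manski–Robins region, for arbitrary state spaces and with no positivity condition (Corollary 6.3).

(ii) We derive this from a formula for any number of treatments that do not affect one another. The formula holds under either σ-faithfulness or d-faithfulness (Theorem 6.2). The second case requires a change to R2 (Lemma 6.5).

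(iii) We show that with one post-treatment variable, no CI-based method is complete in this stronger sense. Neither is any polynomial-time method, unless P = NP (Theorem 6.6).

## 2 Preliminaries and problem formulation

A structural causal model (SCM) has finitely many variables $\mathbf V$, each with a standard Borel state space and a measurable equation $V=f_V(\mathrm{Pa}(V),U_V)$. The noises $U_V$ are mutually independent. The graph $G$ has an edge into $V$ from each member of $\mathrm{Pa}(V)\subseteq\mathbf V\setminus\{V\}$, and may be cyclic. All SCMs are *simple* [8]: every subsystem of equations has a unique solution. The variables $\mathbf O\subseteq\mathbf V$ are observed and the others are latent. We write $\mathrm{Ch}$, $\mathrm{An}$ and $\mathrm{SCC}$ for children, ancestors and strongly connected components. Every node is its own ancestor.

A *walk* may repeat nodes. An interior occurrence of a node is a *collider* if both adjacent edges point into it. A walk is *$\mathbf S$-open* if its colliders are in $\mathbf S$ and its interior non-colliders are not. Two sets are d-separated by $\mathbf S$ if no $\mathbf S$-open walk joins them; this is equivalent to the definition by paths. We use σ-separation [9] only through its reduction to d-separation (Lemma 4.1). The symbol $\perp$ denotes conditional independence.

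There are observed treatments $\mathbf X=(X_1,\dots,X_k)$ and an observed outcome $Y$. All other variables are *covariates*. Fix one of the two separation criteria; we speak of the *σ-case* and the *d-case*. An SCM is **admissible** if it satisfies the following assumptions.

- **(i) Pre-treatment.** $\mathrm{Ch}(Y)=\emptyset$, and $\mathrm{Ch}(X_i)\subseteq\{Y\}$ for every $i$.
- **(ii) Markov property and faithfulness.** Separation in $G$ implies conditional independence. Among observed variables, conditional independence implies separation.

**Remark 1.** The σ-case with $k=1$ is the setting of Assumptions (i) and (ii) of [3]. As in that Assumption (ii), faithfulness concerns the observed variables. The models we construct need not be faithful on their latent variables. The d-case is needed for linear Gaussian feedback models. These obey d-separation and are generically d-faithful [10], so they violate σ-faithfulness whenever the two criteria differ on $\mathbf O$.

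The Markov blanket of $T\in\mathbf O$ is
$$\mathrm{MB}(T)=\{V\in\mathbf O\setminus\{T\}: V\not\perp T\mid \mathbf O\setminus\{V,T\}\}.$$
Under (ii), this is the minimal set that separates $T$ from the other observed variables.

**Definition 2.1 (Identified set).** Let $P$ be the observed distribution of an admissible SCM. The *identified set* $\mathcal K(P)$ consists of the Markov kernels
$$K_x=P_{\mathcal M}(Y\in\cdot\mid \mathrm{do}(\mathbf X=x)),$$
where $\mathcal M$ ranges over all admissible SCMs with observed distribution $P$.

Write $Y(x)$ for the outcome under $\mathrm{do}(\mathbf X=x)$, computed from the same noises. Write $Y(x_I)$ when only $\mathbf X_I=(X_i)_{i\in I}$ is set. In any simple SCM, uniqueness of solutions gives $Y(x)=Y$ on the event $\mathbf X=x$. Hence its kernel lies in the *Manski–Robins region*
$$\mathcal K_0(P)=\big\{K:\ K_x=P(Y\in\cdot\,,\mathbf X=x)+P(\mathbf X\ne x)\,Q_x,\ \ Q\text{ a Markov kernel}\big\}.$$
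For a single event, this region gives the familiar bounds $P(x,y)\le P(y\mid \mathrm{do}(x))\le P(x,y)+1-P(x)$. Our problem is to compute $\mathcal K(P)$.

## 3 Related works

**Adjustment sets and causal effect estimation.** The closest results are [1, 2, 3]. Liu et al. [11] remove the pre-treatment assumption from local covariate selection in acyclic models. LaPlante, Triantafillou and Perković [12] give sufficient CI rules for several treatments. Given an equivalence class of graphs, there are complete criteria for adjustment [13] and for identification [14], also under selection bias [15]. These completeness results take the CI relations, or a graph encoding them, as their input. Failure means that no formula of the relevant kind is valid for all distributions with those relations. It does not say whether the distribution at hand determines the effect. Theorem 6.6 shows that these are different questions.

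**Partial identification.** A known graph can improve on the Manski–Robins bounds, as in the instrumental variable model [16]. Bellot [17] asks whether faithfulness alone can do so. He gives a sound algorithm for bounds over an acyclic equivalence class, with no pre-treatment assumption. In our setting we obtain the exact set, with a matching model for each of its points. Silva and Evans [18] derive bounds when R1 applies but faithfulness is relaxed, which complements our question.

**Cyclic and latent variable models.** We use the acyclification results of [8, 9, 19]. Graphs with the same observed separations can generate different sets of distributions [20]. For this reason, exhibiting an equivalent graph in which the effect is confounded does not suffice for our purpose: that graph must also generate $P$. Identification is known to be computationally hard when a graph with context-specific independences is given [21]. Our hardness result has a fixed set of independences and takes only the probability table as input.

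## 4 Acyclification and attachable nodes

Order the nodes within each SCC. In the acyclification $G^{\mathrm{acy}}$, the parents of $v$ are the earlier nodes of $\mathrm{SCC}(v)$, together with the nodes outside $\mathrm{SCC}(v)$ that have a child in it.

**Lemma 4.1 (Transfer of separation [19]).** *The graph $G^{\mathrm{acy}}$ is acyclic, and d-separation in $G^{\mathrm{acy}}$ coincides with σ-separation in $G$.*

We move the noise of each treatment $X_i$ into a new latent root $E_i$ whose only child is $X_i$. Thus $X_i=f_i(\mathrm{Pa}(X_i))$ with $E_i\in \mathrm{Pa}(X_i)$. This preserves $P$, the kernel $K$ and admissibility (see Lemma A.2).

Put $H=G^{\mathrm{acy}}$ in the σ-case and $H=G$ in the d-case, and let $\perp_H$ denote d-separation in $H$. By (ii), $\perp$ and $\perp_H$ agree on $\mathbf O$. By (i), the treatments and the outcome lie on no cycle, and they have the same parents and children in $H$ as in $G$. Adding an edge into $Y$ in $G$ adds exactly that edge in $H$.

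**Definition 4.1 (Attachable node).** A *separating pair* $(W,\mathbf S)$ consists of $W\in\mathbf O\setminus\{Y\}$ and $\mathbf S\subseteq\mathbf O\setminus\{W,Y\}$ with $W\perp_H Y\mid\mathbf S$. The pair *reaches* a node $v\ne Y$ if $v\notin\mathbf S$ and an $\mathbf S$-open walk, possibly of length zero, joins $W$ to $v$. A node $v\neq Y$, observed or latent, is *attachable* if no separating pair reaches it.

**Lemma 4.2 (Attachment).** *Every parent of $Y$ is attachable. Adding edges into $Y$ from any set of attachable nodes changes neither the separations among observed variables nor the set of attachable nodes.*

This notion is related to Zhang's invisible edges [22], which are confounded in some graph of an equivalence class. Lemma 4.2 works in the true graph and only adds edges, so the new graph still generates $P$. All proofs are in Appendix A.

## 5 Adjustment set

The roots $E_i$ play the part of intervention nodes. The following lemma is the standard backdoor criterion in that form.

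**Lemma 5.1 (Backdoor criterion).** *Let $\mathbf X_I\subseteq\mathbf S\subseteq\mathbf O\setminus\{Y\}$. If $E_i\perp_H Y\mid\mathbf S$ for all $i\in I$, then $Y(x_I)\perp\mathbf X_I\mid\mathbf S\setminus\mathbf X_I$ for every $x_I$.*

Different treatments may be certified with different conditioning sets. For a joint intervention we need one set that serves them all. Let $\Pi$ be the set of observed attachable nodes. It depends only on the observed separations, so it is the same in every admissible model of $P$.

**Lemma 5.2 (A common adjustment set).** *If $X_i\in\Pi$ and $E_i$ is not attachable, then $E_i\perp_H Y\mid\Pi$.*

## 6 Algorithm

We recall the rules of [1, 2, 3] and add a variant of the second.

**Definition 6.1 (R1).** R1 applies to a treatment $X$, with set $\mathbf Z$, if there are $W\in \mathrm{MB}(X)\setminus\{Y\}$ and $\mathbf Z\subseteq \mathrm{MB}(Y)\setminus\{X,W\}$ with
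$$W\not\perp Y\mid\mathbf Z\qquad\text{and}\qquad W\perp Y\mid\mathbf Z\cup\{X\}.$$

**Definition 6.2 (R2 and R2′).** R2 applies to $V\in\mathbf O\setminus\{Y\}$ if one of the following holds.

1. $V\perp Y\mid\mathbf Z$ for some $\mathbf Z\subseteq \mathrm{MB}(Y)\setminus\{V\}$.
2. $W\not\perp V\mid\mathbf Z$ and $W\perp Y\mid\mathbf Z$ for some $W\in \mathrm{MB}(V)\setminus\{Y\}$ and $\mathbf Z\subseteq \mathrm{MB}(Y)\setminus\{V,W\}$.

R2′ is the same rule with $W$ ranging over all of $\mathbf O\setminus\{V,Y\}$.

**Lemma 6.1 (What the rules detect).** *In every admissible model:*

1. *An observed node $V\ne Y$ is attachable if and only if R2′ does not apply to it.*
2. *If R1 applies to $X_i$ with set $\mathbf Z$, then $X_i\to Y$ is an edge, $E_i$ is not attachable, and $E_i\perp_H Y\mid\mathbf Z\cup\{X_i\}$.*
3. *If neither R1 nor R2′ applies to $X_i$, then all parents of $X_i$ are attachable, including the latent ones and $E_i$.*
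4. *In the σ-case, R2′ applies to a variable if and only if R2 does.*

The algorithm has three steps.

1. Compute $\Pi$ as the set of variables to which R2′ does not apply.
2. Split the treatment indices into $I$ (R1 applies), $N$ (R2′ applies) and $J$ (neither applies).
3. Put $\mathbf Z^*=\Pi\setminus\mathbf X_I$, which contains $\mathbf X_J$, and compute the measures
$$\mu_x(\cdot)=\mathbb E\big[\mathbf 1\{\mathbf X_J=x_J\}\;P(Y\in\cdot\mid\mathbf X_I=x_I,\mathbf Z^*)\big].$$

The sets $I$ and $N$ are disjoint by Lemmas 4.2 and 6.1. The last step needs the usual *overlap* condition: $\mathbf X_I$ has a countable state space, and $P(\mathbf X_I=x_I\mid\mathbf Z^*)>0$ almost surely for each $x_I$. This condition is void when $I=\emptyset$.

**Theorem 6.2 (Sharp identified set in possibly cyclic SCMs).** *In both the σ-case and the d-case, let $P$ be the observed distribution of any admissible SCM, and assume overlap. Then $\mathcal K(P)$ consists exactly of the kernels*
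$$K_x=\mu_x+P(\mathbf X_J\ne x_J)\,Q_x,\tag{1}$$
*where $Q$ is an arbitrary Markov kernel that does not depend on $x_N$. Starting from any admissible model of $P$, each such kernel is obtained by changing only the mechanism of $Y$.*

The idea is that, by Lemma 6.1(3), the outcome may depend on all inputs of the undecided treatments. It can then compute the values that these treatments take without intervention. This lets us fill in the unobserved counterfactuals freely, as in Manski's argument [6], while keeping the model faithful.

**Corollary 6.3 (One treatment).** *Let $k=1$. Exactly one of the following holds, and in the σ-case R2′ may be read as R2.*

1. *R1 applies with some set $\mathbf Z$. Then $Y(x)\perp X\mid \mathbf Z$ in every admissible model of $P$. Under overlap, $\mathcal K(P)$ is a single kernel.*
2. *R2′ applies. Then $\mathcal K(P)$ is the single kernel $K_x=P(Y\in\cdot)$.*
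3. *Neither applies. Then $\mathcal K(P)=\mathcal K_0(P)$.*

**Remark 2.** Corollary 6.3 contains Theorem 6.2 of [3], and its third case has direct statistical consequences. If $X$ has no atoms, every dose–response kernel is compatible with the data. If $X$ and $Y$ are binary, the compatible average effects form a closed interval of length 1. Consider a confidence interval with asymptotic coverage $1-\alpha$ at each admissible model. It must cover each of the two endpoints with asymptotic probability at least $1-\alpha$. So its length is at least 1 with asymptotic probability at least $1-2\alpha$.

**Example.** With several treatments, intermediate answers occur. Take a positive discrete distribution faithful to $W\to X_1\to Y\leftarrow X_2$, with a latent common cause of $X_2$ and $Y$. Then $I=\{1\}$, $J=\{2\}$ and $\mathbf Z^*=\{X_2\}$. The sharp bounds are
$$P(x_2)P(y\mid x_1,x_2)\le P(y\mid \mathrm{do}(x_1,x_2))\le P(x_2)P(y\mid x_1,x_2)+1-P(x_2).$$
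Valid bounds of this shape appear for a related graph in [17].

Only the $b=|\mathrm{MB}(Y)|$ members of the blanket can belong to $\Pi$. The algorithm therefore uses $O((b+1)2^b|\mathbf O|)$ CI tests. For finite state spaces, it runs in time polynomial in the size of the table $P$.

The third case of Corollary 6.3 does not depend on allowing discontinuous or deterministic mechanisms.

**Lemma 6.4 (Regular alternatives).** *Let $k=1$, and suppose that neither R1 nor R2′ applies.*

1. *If $P$ has a linear admissible model, then every real number is the effect of $X$ on $Y$ in some linear admissible model of $P$.*
2. *Suppose that $P$ has an admissible model with finite state spaces in which $X$ and $Y$ have strictly positive conditional probabilities given their parents. Then the kernels of such models are dense in $\mathcal K_0(P)$.*

### 6.1 Linear feedback models

The rules are also applied to linear cyclic models in the experiments of [3]. For such models, restricting the witness to $\mathrm{MB}(X)$ loses completeness.

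**Lemma 6.5 (R2′ is needed in the d-case).** *There is a linear Gaussian model, admissible in the d-case, in which R2′ applies to the treatment but neither R1 nor R2 does.*

### 6.2 Violation of the pre-treatment assumption

One might expect complete CI-based methods such as [11, 14] to exhaust the observed distribution in general. They do not, even if the causal order is known.

Let $\mathbf O=\{W,C,X,M,Y\}$. Let $\mathcal C$ be any class of simple SCMs that are σ-faithful on $\mathbf O$. We require only that $\mathcal C$ contain every such model that is acyclic, has $M$ and $Y$ as sinks, and is consistent with the order $W,C,X,M,Y$. Define $\mathcal K_{\mathcal C}(P)$ as in Definition 2.1, with $\mathcal C$ in place of the admissible models.

**Theorem 6.6 (One post-treatment variable).** *From an undirected graph $\Gamma$ with at least one edge, one can compute in polynomial time a strictly positive rational table $P_\Gamma$ on $\mathbf O$, with $Y$ binary, such that:*

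1. *$P_\Gamma$ is generated by a model in $\mathcal C$. Its only CI relations are $W\perp C$ and $M\perp Y\mid\{X,W\}$.*
2. *If $\Gamma$ is 3-colorable, then $\mathcal K_{\mathcal C}(P_\Gamma)=\mathcal K_0(P_\Gamma)$, and the sharp interval for $P(Y=1\mid \mathrm{do}(x))$ has length at least $2/3$.*
3. *Otherwise, $\mathcal K_{\mathcal C}(P_\Gamma)$ is the single kernel $\sum_wP_\Gamma(y\mid x,w)P_\Gamma(w)$.*

**Remark 3.** The complete graphs on three and four vertices give distributions with the same CI relations, and only the second identifies the effect. Since 3-colorability is NP-complete [23], deciding point identification is coNP-hard. It is also NP-hard to approximate the length of the sharp interval with additive error below $1/3$.

The independence of $M$ and $Y$ shows that at most one of them is confounded with $X$ given $W$, but not which one. Inequality constraints can show that it is $M$. Our encoding borrows from the zero-knowledge proof of 3-colorability of Goldreich, Micali and Wigderson [24].

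## 7 Conclusion

With pre-treatment covariates, the local rules determine the exact identified set. For one treatment, they either identify the effect or show that the data cannot improve on the Manski–Robins bounds. For parallel treatments, they give formula (1). Any narrower conclusion needs an additional assumption, such as a known instrument or a stronger form of genericity than faithfulness.

One post-treatment variable is enough to make CI relations insufficient and the exact problem intractable. It remains open to characterize the models with mediators or sequential treatments for which a formula like (1) holds.

## References

[1] D. Entner, P. Hoyer and P. Spirtes. Data-driven covariate selection for nonparametric estimation of causal effects. *AISTATS*, 2013.

[2] Z. Li et al. Local learning for covariate selection in nonparametric causal effect estimation with latent variables. arXiv preprint, 2024.

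[3] A. L. Garcez Vicente, G. van Seeventer and S. Salehkaleybar. Data-driven and cycle-agnostic covariate selection for nonparametric causal effect estimation. arXiv:2605.06385, 2026.

[4] T. Verma and J. Pearl. Equivalence and synthesis of causal models. *UAI*, 1990.

[5] J. Pearl. On the testability of causal models with latent and instrumental variables. *UAI*, 1995.

[6] C. F. Manski. Nonparametric bounds on treatment effects. *American Economic Review*, 80, 1990.

[7] J. M. Robins. The analysis of randomized and non-randomized AIDS treatment trials using a new approach to causal inference in longitudinal studies. In *Health Service Research Methodology: A Focus on AIDS*, 1989.

[8] S. Bongers, P. Forré, J. Peters and J. M. Mooij. Foundations of structural causal models with cycles and latent variables. *Annals of Statistics*, 49, 2021.

[9] P. Forré and J. M. Mooij. Markov properties for graphical models with cycles and latent variables. arXiv:1710.08775, 2017.

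[10] P. Spirtes. Directed cyclic graphical representations of feedback models. *UAI*, 1995.

[11] Z. Liu, Z. Li, F. Xie, Y. Zeng, H. Zhang and K. Zhang. Local covariate selection for average causal effect estimation without pretreatment and causal sufficiency assumptions. arXiv:2605.21548, 2026.

[12] S. LaPlante, S. Triantafillou and E. Perković. Data-driven adjustment for multiple treatments. arXiv preprint, 2025.

[13] E. Perković, J. Textor, M. Kalisch and M. H. Maathuis. Complete graphical characterization and construction of adjustment sets in Markov equivalence classes of ancestral graphs. *JMLR*, 18, 2018.

[14] A. Jaber, J. Zhang and E. Bareinboim. Causal identification under Markov equivalence: completeness results. *ICML*, 2019.

[15] L. Chen and J. M. Mooij. Complete causal identification from ancestral graphs under selection bias. arXiv:2603.26301, 2026.

[16] A. Balke and J. Pearl. Bounds on treatment effects from studies with imperfect compliance. *JASA*, 92, 1997.

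[17] A. Bellot. Towards bounding causal effects under Markov equivalence. *UAI*, 2024.

[18] R. Silva and R. Evans. Causal inference through a witness protection program. *JMLR*, 17, 2016.

[19] J. M. Mooij and T. Claassen. Constraint-based causal discovery using partial ancestral graphs in the presence of cycles. *UAI*, 2020.

[20] R. J. Evans. Graphs for margins of Bayesian networks. *Scandinavian Journal of Statistics*, 43, 2016.

[21] S. Tikka, A. Hyttinen and J. Karvanen. Identifying causal effects via context-specific independence relations. *NeurIPS*, 2019.

[22] J. Zhang. Causal reasoning with ancestral graphs. *JMLR*, 9, 2008.

[23] M. R. Garey, D. S. Johnson and L. Stockmeyer. Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1, 1976.

[24] O. Goldreich, S. Micali and A. Wigderson. Proofs that yield nothing but their validity or all languages in NP have zero-knowledge proof systems. *Journal of the ACM*, 38, 1991.

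[25] P. Spirtes, C. Glymour and R. Scheines. *Causation, Prediction, and Search*. MIT Press, second edition, 2000.

[26] C. Meek. Strong completeness and faithfulness in Bayesian networks. *UAI*, 1995.

## A Proofs

Walks are taken in $H$, which need not be acyclic. We start with some standard facts.

Every node of an $\mathbf S$-open walk is an ancestor of $\mathbf S$ or of an endpoint. To see this, follow the arrows along the walk until they meet a collider or an endpoint.

A sink $t$ is a collider whenever it is interior. Hence, for disjoint sets not containing $t$,
$$\mathbf A\perp_H\mathbf B\mid\mathbf S\cup\{t\}\iff \mathbf A\perp_H\mathbf B\mid\mathbf S\ \text{ and }\ \big(\mathbf A\perp_H t\mid\mathbf S\ \text{ or }\ \mathbf B\perp_H t\mid\mathbf S\big).\tag{2}$$
Indeed, a walk that avoids $t$ is open for both conditioning sets or for neither. An $(\mathbf S\cup\{t\})$-open walk through $t$ can be cut at its first and last visits to $t$. Conversely, two $\mathbf S$-open walks into $t$ can be joined there.

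**Lemma A.1 (Rerouting).** *Suppose that a walk joins distinct nodes $a,b\notin\mathbf S$, has no interior non-collider in $\mathbf S$, and has all its colliders in $\mathrm{An}(\mathbf S\cup\{a,b\})$. Then an $\mathbf S$-open walk joins $a$ and $b$.*

*Proof.* Take a collider $c\notin\mathbf S$ and a shortest directed path from $c$ to $\mathbf S\cup\{a,b\}$. If the path ends in $\mathbf S$, insert it and its reverse at $c$. If it ends at $a$ or $b$, use it in place of the part of the walk between $c$ and that endpoint. The hypotheses persist, and the number of collider occurrences outside $\mathbf S$ decreases. Repeat. ∎

**Lemma A.2 (Adding a sink).** *The Markov property for d-separation is preserved when a sink $t=f(\mathrm{Pa}(t),U_t)$ with independent noise is added.*

*Proof.* Let $\mathbf S$ separate $\mathbf A$ from $\mathbf B$ in the new graph. If $t$ is in none of the three sets, use the old Markov property. If $t\in\mathbf A$, then $(\mathbf A\setminus\{t\})\cup(\mathrm{Pa}(t)\setminus\mathbf S)$ is disjoint from $\mathbf B$ and separated from it by $\mathbf S$. The old Markov property and the independence of $U_t$ give $\mathbf A\perp\mathbf B\mid\mathbf S$. The case $t\in\mathbf B$ is symmetric. If $t\in\mathbf S$, then by (2) we may assume that $\mathbf S\setminus\{t\}$ separates $\mathbf A\cup\{t\}$ from $\mathbf B$. Apply the previous case and weak union. ∎

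The covariates form an ancestral set, so they are Markov with respect to their own subgraph of $H$. Add the $E_i$, then the $X_i$, and then $Y$ as sinks. This shows that the Markov property survives both the introduction of the $E_i$ and any change to the mechanisms of the treatments and of $Y$.

A *collider walk* is a walk whose colliders are observed and whose interior non-colliders are latent. By (ii), $V\in \mathrm{MB}(T)$ if and only if a collider walk joins the distinct observed nodes $V$ and $T$. Here we use that any walk can be cut so that its endpoints occur only at its ends.

The next lemma adapts the D-SEP construction of [25].

**Lemma A.3 (Shrinking a separating pair).** *Let $(W,\mathbf S)$ be a separating pair and $\mathbf A=\mathrm{An}(\mathbf S\cup\{W,Y\})$. Call $v\in\mathbf A\setminus\{Y\}$ linked if a collider walk with all colliders in $\mathbf A$ joins $v$ to $Y$. Let $\mathbf D\subseteq \mathrm{MB}(Y)$ be the set of observed linked nodes.*

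*(a) The pair $(W,\mathbf S)$ reaches no linked node. In particular, $W\notin\mathbf D$.*

*(b) $(W',\mathbf D)$ is a separating pair for every $W'\in(\mathbf A\cap\mathbf O)\setminus(\mathbf D\cup\{Y\})$.*

*(c) Let $\pi$ be an $\mathbf S$-open walk of positive length from $W$ to a node other than $Y$. Let $W'$ be the last occurrence, before the end of $\pi$, of a node in $(\mathbf A\cap\mathbf O)\setminus\mathbf D$. Then $W'\neq Y$, the part $\pi'$ of $\pi$ from $W'$ onward is $\mathbf D$-open, and every interior node of $\pi'$ in $\mathbf A\cap\mathbf O$ is a collider.*

*Proof.* (a) Suppose that a linked node $v$ is reached, and join the two walks at $v$. Since $v\in\mathbf A\setminus\mathbf S$, the result satisfies Lemma A.1 whether or not $v$ is a collider on it. This contradicts $W\perp_H Y\mid\mathbf S$.

(b) A $\mathbf D$-open walk from $W'$ to $Y$ would lie in $\mathbf A$. Let $v$ be its last observed interior non-collider, or its first node if there is none. Then $v\notin\mathbf D$. But the part from $v$ to $Y$ is a collider walk, so $v\in\mathbf D$.

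(c) The sink $Y\notin\mathbf S$ does not occur on $\pi$. By the choice of $W'$, every interior node of $\pi'$ in $\mathbf A\cap\mathbf O$ is in $\mathbf D$. Such a node is a collider, since otherwise it would be reached, contrary to (a). Conversely, every collider of $\pi'$ is in $\mathbf S\subseteq\mathbf A\cap\mathbf O$, and hence in $\mathbf D$. ∎

### A.1 Lemma 4.2

If a separating pair reached a parent $v$ of $Y$, appending $v\to Y$ would give an open walk to $Y$. So the parents of $Y$ are attachable.

Now add the edges. The node $Y$ remains a sink, so separations that do not mention $Y$ are unchanged. Let $(W,\mathbf S)$ be a separating pair of the old graph. An $\mathbf S$-open walk from $W$ to $Y$ in the new graph would end with an edge $v\to Y$ and avoid $Y$ before that. The pair would then reach the attachable node $v$ in the old graph, which is impossible. Since adding edges creates no separation, the separating pairs are unchanged. By (2), so are the observed separations with $Y$ in the conditioning set.

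Finally, the walks in Definition 4.1 avoid $Y$, so the same nodes are reached in both graphs. ∎

### A.2 Lemma 5.1

Put $\mathbf Z=\mathbf S\setminus\mathbf X_I$ and $\mathbf B=\mathrm{Pa}(Y)\setminus\mathbf S$. Suppose that a $\mathbf Z$-open walk joins some $v\in\mathbf B$ to $\mathbf X_I$. Cut it at its first node $X_i$ in $\mathbf X_I$. The walk avoids $Y$, so its last edge points into $X_i$. Adding $Y\leftarrow v$ and $X_i\leftarrow E_i$ at its ends gives an $\mathbf S$-open walk, a contradiction.

The Markov property now gives $\mathbf B\perp\mathbf X_I\mid\mathbf Z$. By (i), $Y(x_I)$ is a function of $(\mathbf B,\mathbf Z,U_Y)$, and $U_Y$ is independent of $(\mathbf B,\mathbf Z,\mathbf X_I)$. The claim follows. ∎

### A.3 Lemma 5.2

By Lemma 4.2, we may add all edges from $\Pi$ to $Y$ and prove the separation in the larger graph. There $\Pi\cup\{E_i\}\subseteq \mathrm{An}(Y)$. So a $\Pi$-open walk from $E_i$ to $Y$ would lie in $\mathrm{An}(Y)$.

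Let $v$ be its last observed interior non-collider, or its first node $E_i$ if there is none. The part from $v$ to $Y$ is a collider walk inside $\mathrm{An}(Y)$. Thus $v$ is linked for every separating pair, and is attachable by Lemma A.3(a). By hypothesis $v\ne E_i$. So $v$ is a non-collider in $\Pi$, and the walk is not $\Pi$-open. ∎

### A.4 Lemma 6.1

**Part 1.** If R2′ applies to $V$, it exhibits a separating pair that reaches $V$.

Conversely, let $(W,\mathbf S)$ reach $V$, and apply Lemma A.3. By (a), $V\notin\mathbf D$. If $V=W$, then (b) gives the first clause of R2′ with $\mathbf Z=\mathbf D$. Otherwise, take an $\mathbf S$-open walk from $W$ that meets $V$ only at its end. Then (b) and (c) give the second clause with witness $W'$ and $\mathbf Z=\mathbf D$.

**Part 2.** Let $W$ be the witness. Some $\mathbf Z$-open walk joins $W$ to $Y$. It is not $(\mathbf Z\cup\{X_i\})$-open, so it contains $X_i$ as a non-collider. Hence $X_i$ has a child, which must be $Y$.

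Cut the walk at its first visit to $X_i$. The remaining walk avoids $Y$, so its last edge points into $X_i$. Appending $X_i\leftarrow E_i$ shows that the separating pair $(W,\mathbf Z\cup\{X_i\})$ reaches $E_i$. If a $(\mathbf Z\cup\{X_i\})$-open walk joined $E_i$ to $Y$, joining the two walks at the latent root $E_i$ would connect $W$ to $Y$. So there is no such walk.

**Part 3.** By Part 1, $X_i$ is attachable. By Lemma 4.2 we may assume that $X_i\to Y$ is an edge.

Suppose that $(W,\mathbf S)$ reaches a parent $p$ of $X_i$. Then $W\neq X_i$, because $X_i$ is attachable. Append $p\to X_i$ to the walk and cut at the first visit to $X_i$. This gives an $\mathbf S$-open walk $\pi$ from $W$ to $X_i$. As $X_i$ is not reached, $X_i\in\mathbf S$.

Apply Lemma A.3. The walk $\pi$ lies in $\mathbf A$, and the edge $X_i\to Y$ shows that $X_i\in\mathbf D$. By (c), $\pi'$ is a $\mathbf D$-open collider walk, so $W'\in \mathrm{MB}(X_i)\setminus\{Y\}$. By (b), $W'\perp Y\mid\mathbf D$. However, $\pi'$ followed by $X_i\to Y$ is $(\mathbf D\setminus\{X_i\})$-open. So R1 applies with $\mathbf Z=\mathbf D\setminus\{X_i\}$, a contradiction.

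**Part 4.** Here $H$ is acyclic, and R2 clearly implies R2′. Suppose that R2′ applies to $V$ and that its first clause does not. By Lemma A.3(b), no observed set separates $V$ from $Y$, so $V\in \mathrm{MB}(Y)$. Joining two collider walks at the sink $Y$ gives
$$\mathrm{MB}(Y)\setminus\{V\}\subseteq \mathrm{MB}(V).\tag{3}$$

Among all separating pairs that reach $V$, choose $(W,\mathbf S)$ and a corresponding walk $\pi$ of minimum length. By Lemma A.3, $(W',\mathbf D)$ reaches $V$ along $\pi'$. Minimality gives $\pi'=\pi$ and $W'=W$. Hence R2 applies with $\mathbf Z=\mathbf D$ once we show that $W\in \mathrm{MB}(V)$.

This is clear if $\pi$ is a collider walk. Otherwise let $u$ be its first observed interior non-collider. By Lemma A.3(c), $u\notin\mathbf A$. So $u$ is not an ancestor of $W$, of $Y$, or of any collider of $\pi$. Therefore $\pi$ enters $u$ with an arrowhead and continues as a directed path to $V$. By acyclicity, no node after $u$ on this path lies in $\mathrm{An}(\{u,Y\})$.

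Put $\mathbf S'=(\mathrm{An}(\{u,Y\})\cap\mathbf O)\setminus\{u,Y\}$. If $(u,\mathbf S')$ were a separating pair, it would reach $V$ by a shorter walk. So an $\mathbf S'$-open walk $\rho$ joins $u$ to $Y$, and we may assume that $u$ occurs only at its start. It lies in $\mathrm{An}(\{u,Y\})$, so it is a collider walk.

The first edge of $\rho$ points into $u$. Otherwise a directed path of positive length would lead from $u$ to a collider of $\rho$ or to $Y$, and hence to $u$ or to $Y$. Thus $\pi$ up to $u$, followed by $\rho$, is a collider walk. We obtain $W\in \mathrm{MB}(Y)\setminus\{V\}$, and (3) completes the proof. ∎

### A.5 Theorem 6.2 and Corollary 6.3

The sets $I,J,N,\Pi$ and the measures $\mu_x$ depend only on $P$. Fix any admissible model of $P$.

**Its kernel has the form (1).** By Lemmas 4.2 and 6.1(1), no treatment in $\mathbf X_N$ is a parent of $Y$. Hence $Y(x)$ does not depend on $x_N$, and $Y(x)=Y(x_I)$ on the event $\mathbf X_J=x_J$.

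Lemmas 6.1(2), 5.2 and 5.1 give $Y(x_I)\perp\mathbf X_I\mid\mathbf Z^*$. Since $\mathbf X_J\subseteq\mathbf Z^*$,
$$P(Y(x)\in\cdot\,,\mathbf X_J=x_J)=\mathbb E\big[\mathbf 1\{\mathbf X_J=x_J\}\,P(Y(x_I)\in\cdot\mid\mathbf Z^*)\big]=\mu_x.$$
The last equality uses overlap and the fact that $Y(x_I)=Y$ when $\mathbf X_I=x_I$.

Let $Q_x$ be the law of $Y(x)$ given $\mathbf X_J\ne x_J$, or a fixed law if this event is null. Then $Q$ is a Markov kernel by Fubini's theorem, it does not depend on $x_N$, and (1) holds.

**Every kernel (1) is attained.** Let $Q$ be given. Since the outcome space is standard Borel, there is a measurable $q$ such that $q(x_I,x_J,\xi)$ has law $Q_x$ when $\xi$ is uniform on $[0,1]$. Give $Y$ the noise $(U_Y,\xi)$, with $\xi$ independent of all other noises. Replace its equation by
$$Y=\begin{cases}f_Y(\mathrm{Pa}(Y),U_Y)&\text{if }X_j=f_j(\mathrm{Pa}(X_j))\text{ for all }j\in J,\\ q(\mathbf X_I,\mathbf X_J,\xi)&\text{otherwise.}\end{cases}\tag{4}$$

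Only a sink has changed, so the new SCM is simple and satisfies (i). It is Markov by Lemma A.2. Without intervention the first line of (4) always applies, so the observed distribution is still $P$.

The new parents of $Y$ are among $\mathbf X_I$, $\mathbf X_J$ and the parents of $\mathbf X_J$. They are attachable by Lemma 6.1. By Lemma 4.2 the observed separations are unchanged, so faithfulness holds. If (4) happens not to depend on some argument, the corresponding edge may be deleted: Lemma A.2 still applies, and deletion destroys no separation.

Under $\mathrm{do}(\mathbf X=x)$, the parents of the treatments keep their values. The first line of (4) therefore applies exactly when the non-intervened value of $\mathbf X_J$ is $x_J$. By the first part of the proof, this event contributes $\mu_x$. The complementary event is independent of $\xi$ and contributes $P(\mathbf X_J\ne x_J)Q_x$. This proves the theorem.

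For the corollary, take $I$, $N$ or $J$ equal to $\{1\}$. The independence in its first case follows from Lemmas 6.1(2) and 5.1. In the other two cases overlap is void, and $\mu_x$ equals $P(Y\in\cdot)$ and $P(Y\in\cdot\,,X=x)$ respectively. Lemma 6.1(4) gives the statement about R2. ∎

### A.6 Lemma 6.4

**Part 1.** For $t\in\mathbb R$, add $t\,(X-f_1(\mathrm{Pa}(X)))$ to the equation of $Y$. This term is linear and vanishes without intervention. It changes the slope of $Y(x)$ by $t$. Its arguments are attachable, so the model is admissible as in Section A.5.

**Part 2.** In the given model, let $p(x\mid a)$ be the table of $X$ given its parents $a$. Let $g(\cdot\mid x,c)$ be the law of $Y$ given $X=x$ and the covariates $c$. Suppose that $X$ has $n$ values.

For small $\varepsilon>0$, the table $p^*=(p-\varepsilon/n)/(1-\varepsilon)$ is positive. Let the latent root $E$ be a random function with independent values $E(a)\sim p^*(\cdot\mid a)$. Let $X=E(a)$ with probability $1-\varepsilon$, and let $X$ be uniform otherwise. Then $X$ still has law $p(\cdot\mid a)$ given the covariates, and
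$$\delta(x,a):=P(E(a)\ne x\mid X=x,c)=O(\varepsilon).$$

Fix a strictly positive kernel $Q$. Given $X=x$, draw $Y$ from $Q_x$ if $E(a)\ne x$, and from $g'=(g-\delta Q_x)/(1-\delta)$ otherwise. For small $\varepsilon$, the tables of $X$ and $Y$ are positive. The law of $Y$ given $(X,c)$ is still $g$, and the new edges into $Y$ are among those used in (4). So this is an admissible model of $P$. As $\varepsilon\to0$, its kernel satisfies
$$\mathbb E\big[p^*(x\mid a)g'+(1-p^*(x\mid a))Q_x\big]\longrightarrow P(Y\in\cdot\,,X=x)+P(X\ne x)Q_x.$$
Strictly positive kernels $Q$ are dense, which proves the claim. ∎

### A.7 Lemma 6.5

Take latent variables $L_1,L_2$ and the graph
$$W\to C_1\to X,\qquad C_1\rightleftarrows C_2,\qquad C_2\leftarrow L_1\to Y,\qquad X\leftarrow L_2\to Y.$$
In a linear model with independent errors, a partial correlation vanishes for all parameter values exactly when the corresponding d-separation holds [10]. Partial covariances are rational in the parameters. So Gaussian noises and generic parameters with small edge coefficients give a simple model that is admissible in the d-case.

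The nodes $W$ and $Y$ have no common ancestor, while $W\not\perp X$. Thus R2′ applies with $\mathbf Z=\emptyset$.

Each of R1 and R2 requires a member of $\{X\}\cup(\mathrm{MB}(X)\setminus\{Y\})$ to be separable from $Y$. A shortest collider walk from $W$ to $X$ would begin $W\to C_1\leftarrow C_2$, making $C_2$ an observed non-collider. Hence $W\notin \mathrm{MB}(X)$. The nodes $X$ and $C_2$ each share a latent parent with $Y$. For every observed conditioning set, one of
$$C_1\to C_2\leftarrow L_1\to Y,\qquad C_1\leftarrow C_2\leftarrow L_1\to Y$$
is open. So none of $X,C_1,C_2$ is separable from $Y$, and neither rule applies. ∎

### A.8 Theorem 6.6

**Three graphs.** Let $G_0$ have the edges $W\to X$, $W\to M$, $W\to Y$, $X\to M$ and $X\to Y$. For each $T\in\{X,M,Y\}$, add a latent node $L_T$ with $C\leftarrow L_T\to T$. Obtain $G_1$ from $G_0$ by adding $L_X\to M$, and obtain $G_2$ from $G_0$ by adding $L_X\to Y$.

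In each graph, every observed pair other than $\{W,C\}$ and $\{M,Y\}$ is adjacent or shares a latent parent. The nodes $W$ and $C$ have no common ancestor, but conditioning on any $T\in\{X,M,Y\}$ opens $W\to T\leftarrow L_T\to C$. A set separating $M$ from $Y$ must contain their common parents $X,W$ and omit the collider $C$, and $\{X,W\}$ does separate them. So the observed separations of all three graphs are the two listed in the theorem.

**The distribution.** Let $\Gamma$ have $n$ vertices and $m$ edges. Put $\Omega=V(\Gamma)\times\{1,2\}$ and $\varepsilon=1/((2n+2)m)$. A vector $r\in\mathbb Z_3^\Omega$ encodes the coloring $v\mapsto r_{v,1}+r_{v,2}$. A *record* is a pair $(e,t)$, where $e=\{u,v\}$ is an edge and $t\in\mathbb Z_3^{e\times\{1,2\}}$ satisfies
$$t_{u,1}+t_{u,2}\ne t_{v,1}+t_{v,2}.$$
There are $54m$ records.

Draw a uniform record $(e,t)$, and extend $t$ to $r\in\mathbb Z_3^\Omega$ by independent uniform entries. Independently draw $W^0$ uniformly from $\Omega$, and put
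$$X^0=r_{W^0},\qquad M^0=e.$$
Let $C^0=(e,t)$ with probability $1-\varepsilon$, and let $C^0$ be a fresh uniform record otherwise. Each entry of $r$ is uniform given $e$. Hence $W^0,X^0,M^0$ are independent and uniform, and $(W^0,C^0,X^0,M^0)$ has a strictly positive law.

Next fix, once for all $\Gamma$, a faithful binary Bayesian network on $G_0$ with strictly positive rational parameters. It exists because the unfaithful parameters form a closed set of Lebesgue measure zero [26]. Draw its observed variables $(W^1,C^1,X^1,M^1,Y)$ independently of the variables above. Put $W=(W^0,W^1)$, and define $C,X,M$ in the same way. Let $P_\Gamma$ be the resulting law. It is strictly positive and computable in polynomial time.

**Part 1.** If $L_X$ also carries $(e,r)$, the construction is an SCM on $G_1$. So the two independences hold. Any CI relation of $P_\Gamma$ also holds in its independent binary factor, which is faithful. So there are no others.

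**Part 2.** Take a proper coloring and permute its three colors uniformly at random. Draw $r$ uniformly among the vectors encoding the result. Independently draw a uniform edge $e$, and let $t$ be the restriction of $r$ to $e\times\{1,2\}$.

Then $(e,t)$ is a uniform record. Given $(e,t)$, each single entry of $r$ outside $e\times\{1,2\}$ is uniform. Since $X^0$ reads only one entry, this procedure generates the same law $P_\Gamma$. Now $r$ and $e$ are independent. We may therefore place $r$ in $L_X$ and $e$ in $L_M$, which gives an SCM on $G_0$.

Move the remaining noise of $X$ into $L_X$, so that $X$ is a function of $(W,L_X)$. Replace the equation of $Y$ by (4), with $J=\{1\}$ and $I=\emptyset$. This gives a model of $P_\Gamma$ on $G_2$, which is faithful and so belongs to $\mathcal C$. As $Q$ varies, its kernel ranges over all of $\mathcal K_0(P_\Gamma)$. The reverse inclusion was noted in Section 2. Finally, $P_\Gamma(X\ne x)\ge2/3$ because $X^0$ is uniform.

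**Part 3.** Take any simple SCM that generates $P_\Gamma$ and is σ-faithful on $\mathbf O$. Form a directed acyclic graph $\widehat H$ on its variables and noises. The parents of $v$ are the noises of $\mathrm{SCC}(v)$ and the variables outside $\mathrm{SCC}(v)$ with a child in it. Solving each SCC expresses every variable as a function of its parents in $\widehat H$. Among the variables, d-separation in $\widehat H$ is σ-separation in $G$ [8, Appendix A; 9].

Define the following sets of noises, using directed paths in $\widehat H$.

- $\Lambda_W$ and $\Lambda_C$ contain the noises with a path to $W$ and to $C$, respectively.
- $\Lambda_X$ contains those with a path to $X$ that avoids $W$.
- For $T\in\{M,Y\}$, $\Lambda_T$ contains those with a path to $T$ that avoids $X$ and $W$.

Then $W$ is a function of $\Lambda_W$, $C$ is a function of $\Lambda_C$, and
$$X=h_X(W,\Lambda_X),\qquad T=h_T(X,W,\Lambda_T).$$

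Faithfulness and $W\perp C$ give $\Lambda_W\cap\Lambda_C=\emptyset$. Also, $X$ is not an ancestor of $W$ in $G$, and hence not in $\widehat H$. Otherwise $X$ would be a function of $\Lambda_W$, and so independent of $C$.

By faithfulness, $\{X,W\}$ separates $M$ from $Y$. The root $U_X$ cannot have $\{X,W\}$-open walks to both, since they could be joined at $U_X$. Choose $T\in\{M,Y\}$ that is separated from $U_X$ by $\{X,W\}$. Then $\Lambda_X\cap\Lambda_T=\emptyset$, and $\Lambda_W$ meets at most one of $\Lambda_X$ and $\Lambda_T$. Otherwise there would be an open walk of one of the forms
$$U_X\to X\leftarrow\cdots\leftarrow\lambda\to\cdots\to T,$$
$$U_X\to X\leftarrow\cdots\leftarrow\lambda\to\cdots\to W\leftarrow\cdots\leftarrow\lambda'\to\cdots\to T.$$
The independence of the noises now gives
$$\Lambda_X\perp\Lambda_T\mid W.\tag{5}$$

*Case $T=Y$.* No variable evaluated in computing $h_Y$ from its arguments lies in $\mathrm{SCC}(X)$, since otherwise $U_X\in\Lambda_X\cap\Lambda_Y$. An intervention on $X$ therefore changes none of the equations used. It also leaves $W$ unchanged. Hence $Y(x)=h_Y(x,W,\Lambda_Y)$, and (5) gives $Y(x)\perp X\mid W$. Since $P_\Gamma$ is positive, the kernel is $\sum_wP_\Gamma(y\mid x,w)P_\Gamma(w)$.

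*Case $T=M$.* We show that $\Gamma$ is 3-colorable. By (5), $P(M^0=e\mid W,\Lambda_X)$ is a function of $(X,W)$. It therefore equals $P_\Gamma(M^0=e\mid X,W)=1/m$. So $M^0$ is independent of the noises $\Xi=\Lambda_X\cap\Lambda_C$.

The pair $(W,\Lambda_X\setminus\Lambda_C)$ is independent of $\Lambda_C$. For $j\in\Omega$, the law of $X^0$ given $W^0=j$ and $\Lambda_C$ thus depends on $\Lambda_C$ only through $\Xi$. Call it $\nu_j(\cdot\mid\Xi)$. Using fresh randomness, draw $r'_j\sim\nu_j(\cdot\mid\Xi)$ for every $j$. Then $r'$ is independent of $M^0$. Moreover, $(r'_j,C^0)$ has the law of $(X^0,C^0)$ given $W^0=j$.

Write $C^0=(e',t')$. By the construction of $P_\Gamma$,
$$P(e'\ne M^0)\le\varepsilon,\qquad P\big(j\in e'\times\{1,2\}\text{ and }r'_j\ne t'_j\big)\le\varepsilon\quad\text{for each }j\in\Omega.$$
Outside these $2n+1$ events, the coloring encoded by $r'$ gives different colors to the ends of $M^0$. This happens with probability at least $1-(2n+1)\varepsilon>1-1/m$. But $M^0$ is a uniform edge independent of $r'$. If every coloring had a monochromatic edge, the probability would be at most $1-1/m$. So $\Gamma$ is 3-colorable.

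If $\Gamma$ is not 3-colorable, every model in $\mathcal C$ that generates $P_\Gamma$ therefore falls under the case $T=Y$. This proves Part 3. ∎
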